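# Selecting the Novelty Detector with the Most Discoveries: Worst-Case FDR and an Exact Repair

Claude

*Autonomous unpublished manuscript*

The following terms are used throughout.

- $\mathcal D=\{X_1,\dots,X_m\}$ is a calibration set of inliers, and $\mathcal U=\{Z_1,\dots,Z_n\}$ is a test set. The test outliers $\mathcal O$ number $n_1$, the test inliers $\mathcal O^c$ number $n_0\ge1$, and $\pi_0=n_0/n$.
- For a reported set $\widehat{\mathcal O}$,
$$\mathrm{FDP}=\frac{|\widehat{\mathcal O}\cap\mathcal O^c|}{1\vee|\widehat{\mathcal O}|},\qquad \mathrm{TDP}=\frac{|\widehat{\mathcal O}\cap\mathcal O|}{1\vee n_1}.$$
- FDR and TDR are the expectations of FDP and TDP.
- The *inflation* at target level $\alpha\in(0,1)$ is $\mathrm{FDR}/(\pi_0\alpha)$.
- $H_K=1+\frac12+\dots+\frac1K$.

AutoMS, due to Zhang et al. [1], runs the Benjamini–Hochberg (BH) procedure with every detector in a set and reports the largest output. We ask how much this selection inflates the FDR, and how much power it costs to remove the inflation.

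With $K$ detectors, the worst inflation moves from $K$ to about $H_K$ as the test set outgrows the calibration set. In the latter regime we find the exact limiting worst-case FDR over arbitrary outliers (Theorem 1).

We then give a repair, with no tuning parameter, that controls the FDR in finite samples for every detector set, finite or infinite. Up to a rounding term, its loss of TDR is at most $2+\alpha$ times the excess inflation that AutoMS actually has on the given instance, or on that instance with one pair of points exchanged (Theorem 2). No stability or complexity assumption is needed. Both the logarithmic price and the linear loss are unavoidable (Theorem 3).

## A Detector Set and Selection Rule

Each detector $\mathcal M\in\mathcal G$ scores all $m+n$ points, with larger scores indicating outliers. A score does not change when points move between $\mathcal D$ and $\mathcal U$. This covers detectors trained on a separate clean split, as in AutoMS-SRS. It also covers detectors trained on the unordered pool $\mathcal D\cup\mathcal U$, with or without leaving the scored point out. AutoMS-JK trains on $\mathcal D$ alone and is discussed after Theorem 2.

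A *top set* of $\mathcal M$ consists of its $h$ highest-scoring points, for some $h\ge0$. Let $C(A)$, $R(A)$ and $V(A)$ count the calibration points, test points and test inliers in $A$. We say that $A$ *passes* if
$$1+C(A)\le\kappa R(A),\qquad \kappa=\frac{\alpha(m+1)}{n}.\tag{1}$$
Since $\kappa n<m+1$, a passing set never contains all of $\mathcal D$.

BH applied to conformal p-values reports the set $\widehat{\mathcal O}_{\mathcal M}$ of test points in the largest passing top set. **AutoMS** reports $\widehat{\mathcal O}=\widehat{\mathcal O}_{\mathcal M^*}$, where $\mathcal M^*$ maximizes $|\widehat{\mathcal O}_{\mathcal M}|$. We write $R=|\widehat{\mathcal O}|$. Ties between detectors are broken by a measurable rule that ignores the order of the points within $\mathcal D$ and within $\mathcal U$. We omit the threshold truncation of [1]. Theorem 1(c) treats its analogue, a minimum number of discoveries.

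Let $\widehat{\mathcal O}^{\,ij}$ be the set of test indices that AutoMS reports after $X_i$ and $Z_j$ are exchanged, with $i=0$ meaning no exchange. Define
$$\beta_j=\frac1\kappa\sum_{i=0}^m\frac{\mathbb I(j\in\widehat{\mathcal O}^{\,ij})}{1\vee|\widehat{\mathcal O}^{\,ij}|}.\tag{2}$$
The repaired procedure **AutoMS⁺** has two steps and refits no detector.

1. Keep each $j\in\widehat{\mathcal O}$ independently with probability $\theta_j=1\wedge\beta_j^{-1}$. Call the retained set $S$.
2. Report $S$ with probability $|S|/(1\vee R)$, and otherwise report nothing.

## B Setting and Earlier Methods

The *score vector* of a point lists its scores under all detectors.

**Assumption 1** (Inliers). The score vectors of the $m+n_0$ inliers are exchangeable.

**Assumption 2** (Non-adaptive outliers). They remain exchangeable given the score vectors of the outliers.

**Assumption 3** (No ties). Each detector gives the $m+n$ points distinct scores.

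Without Assumption 2, the outliers may be chosen after the inliers are seen, and we call them *adaptive*.

Earlier work falls into five groups.

(1) **A fixed detector.** Under these assumptions BH has $\mathrm{FDR}\le\pi_0\alpha$ [2–5]. Our Lemma 1 builds on the reverse martingale of [2, 6].

(2) **AutoMS.** Zhang et al. [1] give asymptotic FDR control under density, stability and rate conditions. Their FDP bound grows as the square root of the number of detectors. They note that the method can be run with an infinite $\mathcal G$.

(3) **Valid selection.** AdaDetect [5] learns a detector with an additional split and has power bounds for VC classes. The methods of [7–10] choose a detector separately for each test point, symmetrically in that point and $\mathcal D$. They control the FDR in finite samples, but we know of no guarantee that they retain the power of AutoMS. Proposition 1 shows that the best-model rule of [9] can lose all of it.

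(4) **Simultaneous bounds.** FDP bounds that hold at all thresholds appear in [11, 12]. A union bound applied to results of the type in [11] gives logarithmic growth in $K$. Theorem 1 adds sharp constants, the dependence on $n_0/m$, and matching examples. Su [13] studies adaptive non-nulls for a single family of exact p-values.

(5) **Conditional calibration.** For an inlier, $\alpha\beta_j/n$ is its conditional contribution to the FDR, a quantity used in [14–16]. Random pruning comes from [14, 17]. The upper bound in Theorem 2(a) is a direct application of these ideas. The new part is the power guarantee, which rests on the fact that maximizing discoveries bounds $\beta_j$ from *below*. A one-sided inequality plays a similar role in the stability theory of empirical risk minimization [18].

## C Main Results

Put $\rho=n_0/(m+1)$ and $p=\rho/(1+\rho)$, and define
$$\overline\Lambda_K(\rho)=\frac1\rho\sum_{g\ge1}\min(1,Kp^g),\qquad \underline\Lambda_K(\rho)=\frac1\rho\sum_{g\ge1}\{1-(1-p^g)^K\}.$$
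Termwise comparison gives $(1-e^{-1})\overline\Lambda_K\le\underline\Lambda_K\le\overline\Lambda_K$.

For $k\le K$, let $\Gamma_{k,1}<\Gamma_{k,2}<\cdots$ be the arrival times of independent unit-rate Poisson processes. Let $q(x)$ be the smallest root of $q=e^{-x(1-q)}$.

**Theorem 1** (FDR of AutoMS). *Let $|\mathcal G|=K$.*

*(a) Under Assumptions 1–3, for all $m,n$ and any dependence between detectors,*
$$\mathrm{FDR}\le\pi_0\alpha\,\overline\Lambda_K(\rho)\le\pi_0\alpha\min\Big\{K,\ \Big(1+\frac1{2\rho}\Big)(1+\log K)\Big\}.$$
*This holds for every rule that chooses among the $K$ outputs.*

*(b) For every $\rho>0$ there are instances satisfying Assumptions 1–3, with $n_0/(m+1)\to\rho$, on which*
$$\liminf_{\alpha\downarrow0}\ \liminf_{m\to\infty}\ \frac{\mathrm{FDR}}{\pi_0\alpha}\ge\underline\Lambda_K(\rho).$$
*In these instances every detector separates the outliers perfectly.*

*(c) Fix $\alpha$ and an integer $\ell\ge1$, and suppress the output when $R<\ell/\kappa$. For $\ell=1$ this changes nothing. As $m\to\infty$ and $n/m\to\infty$, the supremum of the FDR under Assumptions 1 and 3 converges to*
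$$\mathbb E\min\Big\{1,\ \alpha\max_{k\le K}\sup_{l\ge\ell}\frac{\Gamma_{k,l}}{l}\Big\}.\tag{3}$$
*For $\ell=1$ this equals*
$$\Psi_K(\alpha)=\alpha\int_0^{1/\alpha}\big[1-\{1-q(x)\}^K\big]\,dx,\qquad\text{and}\qquad \frac{\Psi_K(\alpha)}{\alpha}\uparrow\frac{K}{K-1}H_{K-1}\quad(\alpha\downarrow0).$$
*For $K=1$ the last constant is $\pi^2/6$.*

*(d) Let $K\ge2$ and $\ell=1$, and impose Assumption 2 as well. In the same limit, followed by $\alpha\downarrow0$, all limit points of $\sup\mathrm{FDR}/\alpha$ lie between $H_K$ and $H_K+(H_K-1)/(K-1)$.*

Table 1: Worst-case inflation for large $m$ and small $\alpha$.

| Regime | Outliers | Inflation |
|---|---|---|
| $\rho\to0$ | non-adaptive | $K$ |
| $\rho=1$ | non-adaptive | $\log_2K+O(1)$ |
| $\rho\to\infty$ | non-adaptive | $H_K+O(K^{-1}\log K)$ |
| $\rho\to\infty$ | adaptive | $KH_{K-1}/(K-1)$ |

For $K=83$, the size of the detector set in [1], the endpoints in (d) are about $5.00$ and $5.05$. We have not determined whether the non-adaptive constant is exactly $H_K$.

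A particular instance may have far less inflation than the worst case, and the next theorem charges only for what is present. Suppose $n_1\ge1$, and let $\Lambda=\mathrm{FDR}/(\pi_0\alpha)$ be the inflation of AutoMS. For $j\in\mathcal O$, let $\mathrm{FDR}^{(j)}$ be its FDR after $Z_j$ is exchanged with $X_1$, which leaves $n_0+1$ inliers in the test set. Define
$$\Lambda'=\frac1{n_1}\sum_{j\in\mathcal O}\frac{\mathrm{FDR}^{(j)}}{\alpha(n_0+1)/n},\qquad \varepsilon=(\Lambda\vee\Lambda')-1,\qquad \delta=\mathbb E\Big[1\wedge\frac1{\kappa(1\vee R)}\Big].$$
The term $\delta$ accounts for rounding, since $\kappa R$ is the BH threshold measured in steps of the p-value grid.

**Theorem 2** (Exact repair). *Let $\mathcal G$ be arbitrary and let Assumptions 1–3 hold. Write $\mathrm{FDR}^+$ and $\mathrm{TDR}^+$ for the rates of AutoMS⁺, and $\mathrm{FDR}$ and $\mathrm{TDR}$ for those of AutoMS.*

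*(a) We have $\pi_0\alpha(1-\delta)\le\mathrm{FDR}^+\le\min(\pi_0\alpha,\mathrm{FDR})$. If $\kappa$ is an integer, then $\mathrm{FDR}^+=\pi_0\alpha$.*

*(b) We have*
$$\mathrm{TDR}^+\ge\mathrm{TDR}-(2+\alpha)(\varepsilon+2\delta).\tag{4}$$

*(c) For a deterministic version, fix $\eta\in(0,1]$. Delete every $j\in\widehat{\mathcal O}$ with $\beta_j>1+\eta$, and report the remainder if it has at least $R/(1+\eta)$ points. The FDR is at most $(1+\eta)^2\pi_0\alpha$, and the loss of TDR is at most $7(\varepsilon+2\delta)/\eta^2$.*

Thus exact validity is asymptotically free whenever $\delta\to0$ and AutoMS has asymptotic inflation at most one, with and without one exchange. The user need not know why, or at what rate.

For example, take pre-trained detectors and i.i.d. inliers with law $P$. Let $m,n\to\infty$ with $\pi_0$ bounded below. Suppose the upper level sets form a $P$-Glivenko–Cantelli class, and one of them, $A_0$, contains a limiting fraction $a>P(A_0)/\alpha$ of the test points. Then $A_0$ passes with probability tending to one, so $R/n$ is bounded below and $\delta\to0$. Uniformly over passing sets,
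$$V(A)/n_0\le C(A)/m+o_P(1)\le\alpha R(A)/n+o_P(1).$$
One exchange changes each count by at most one. Hence $\limsup\varepsilon\le0$, and the loss in (4) vanishes.

The proof that $\mathrm{FDR}^+\le\pi_0\alpha$ uses only exchangeability and symmetry in $\mathcal D$. It therefore applies to AutoMS-JK with any symmetric learners, if they are refitted in (2) and the inlier observations are exchangeable given the outliers. We do not claim (4) for that version.

## D Additional Results on Optimality and Comparison

In Theorem 3, each test point is independently an outlier with a fixed probability, and FDR and TDR are also averaged over $\mathcal O$. A procedure is *valid* if its FDR is at most $\alpha$ whenever Assumptions 1–3 hold. It may use the data in any way.

**Theorem 3** (Unavoidable costs).

*(a) Let $2\le K\le e^{4/\alpha}$ and $m\ge8/\alpha$. There are $K$ detectors with the following property. For every valid procedure and every large $n$, there is an instance on which one detector has $\mathrm{TDR}\ge\frac12-o(1)$, while the procedure has $\mathrm{TDR}\le18/\log K$.*

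*(b) Let $\varepsilon_0,\gamma>0$ with $(1+\varepsilon_0)\alpha<1$. There are detector sets and instances with $m=n\to\infty$ on which AutoMS has $\mathrm{TDR}\to1$, and on which $\varepsilon\to\varepsilon_0$ and $\delta\to0$ in probability over $\mathcal O$. On these instances every valid procedure has $\limsup\mathrm{TDR}\le(1+\varepsilon_0)^{-1}+\gamma$.*

Part (b) shows that no valid procedure can replace the coefficient of $\varepsilon$ in (4) by a constant below one.

Part (a) matches Theorem 1 in order. Put $\overline\Lambda=\overline\Lambda_K(n/(m+1))$, so that $\mathrm{FDR}\le\alpha\overline\Lambda$ by Theorem 1(a). Since AutoMS maximizes $R$, its TDP is at least $(1-\mathrm{FDP})\,\mathrm{TDP}_{\mathcal M}$ for every $\mathcal M$. Reporting its output with probability $1/\overline\Lambda$ is therefore valid and gives TDR at least $\max_{\mathcal M}\mathrm{TDR}_{\mathcal M}/\overline\Lambda-\alpha$.

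We finally compare AutoMS⁺ with the best-model rule of [9, Section 3.3.1], without boosting. For each $j$ and each detector, that rule puts the highest-scoring point of $\mathcal D\cup\{Z_j\}$ in test position $j$ and counts the BH discoveries. It then tests $Z_j$ with the detector that has the largest count.

**Proposition 1.** *Let two detectors agree on all inliers, and let there be $2b$ outliers with $\kappa b\ge1$. Detector 1 ranks $b$ of them above all inliers and the other $b$ below all inliers. Detector 2 does the reverse. Break ties in favor of detector 1. Under Assumptions 1–3, AutoMS has $\mathrm{FDR}\le\pi_0\alpha$ and $\mathrm{TDR}=\frac12$. The best-model rule has $\mathrm{TDR}=0$, whereas $\mathrm{TDR}^+\ge\frac12-1/(\kappa b)$.*

## E Proofs

The three lemmas used below are proved in Section E.2.

### E.1 Proofs of the Theorems

**Proof of Theorem 1.** (a) Let $M_k=V(A_k)/\{1+C(A_k)\}$, where $A_k$ is the largest passing top set of detector $k$. Put $M_k=0$ if there is none. By (1), for every integer $c\ge0$,
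$$\mathrm{FDP}\le\kappa\max_kM_k\le\kappa\Big\{c+\sum_k(M_k-c)_+\Big\}.$$
Lemma 1 gives $\mathrm{FDR}\le\kappa(c+K\rho p^c)$. Now $\kappa\rho=\pi_0\alpha$ and $\rho p^c=\sum_{g>c}p^g$. Taking $c=|\{g\ge1:Kp^g\ge1\}|$ proves the first inequality.

For the second, use $\sum_{g\ge1}p^g=\rho$ and
$$\sum_{g\ge1}\min(1,Kp^g)\le\int_0^\infty\min(1,Kp^x)\,dx=\frac{1+\log K}{\log(1+1/\rho)}\le\Big(\rho+\frac12\Big)(1+\log K).$$

(b) Let the inliers be i.i.d. uniform on $[0,1]^K$, and let detector $k$ use coordinate $k$. Take $n_0=\lfloor\rho(m+1)\rfloor$ and $n_1=\lceil\rho/\alpha\rceil+1$, with all outlier coordinates distinct and above $1$. Then $\pi_0\to1$, and $\kappa n_1\ge1$ for large $m$.

Let $G_k$ count the test inliers that detector $k$ ranks above all of $\mathcal D$, and put $G^*=\max_kG_k$. Detector $k$ reports every outlier and at least $G_k$ inliers. Hence
$$\mathrm{FDP}\ge\frac{G^*}{n_1+G^*}.\tag{5}$$
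The $G_k$ are independent, and $\mathbb P(G_k\ge g)\to p^g$. The limit law of $G^*$ therefore has mean $\rho\underline\Lambda_K(\rho)$. Since $\alpha n_1\to\rho$ as $\alpha\downarrow0$, Fatou's lemma proves (b).

(c) *Upper bound.* Condition on the unordered score vectors of the $N=m+n_0$ inliers. By Assumption 1, we may generate $\mathcal D$ by giving them i.i.d. uniform marks and taking the $m$ smallest.

Fix $\zeta\in(0,1)$. Let $B$ be the set of inliers with mark at most $u=(1-\zeta)m/N$. By Chebyshev's inequality, $B\subseteq\mathcal D$ except with probability at most $1/(\zeta^2m)$.

Let $B_{k,i}$ count the members of $B$ among the top $i$ inliers of detector $k$, and set
$$Y_k=\max_{i\le N}\frac{i}{\ell\vee(1+B_{k,i})}.$$
A reported top set $A$ satisfies $\kappa R(A)\ge\ell\vee\{1+C(A)\}$. Thus $\mathrm{FDP}\le\kappa\max_kY_k$ when $B\subseteq\mathcal D$, wherever the outliers lie.

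Along the ranking of one detector, membership in $B$ is a Bernoulli$(u)$ sequence, which we extend indefinitely. Its gaps can be represented as
$$\lceil E_l/\{-\log(1-u)\}\rceil\le1+E_l/u,$$
with independent standard exponentials $E_l$. So $Y_k$ is stochastically at most $1+W_k/u$, where $W_k=\sup_{l\ge\ell}\Gamma_{k,l}/l$.

The events $\{Y_k\le y\}$ are increasing in $B$. Harris's inequality [19] states that, under a product Bernoulli law, the probability of an intersection of increasing events is at least the product of their probabilities. Hence $\max_kY_k$ is stochastically at most $1+\max_kW_k/u$, with the $W_k$ independent. It follows that
$$\mathrm{FDR}\le\mathbb E\min\Big\{1,\ \kappa+\frac\kappa u\max_kW_k\Big\}+\frac1{\zeta^2m}.$$
Here $\kappa\to0$ and $\kappa/u\le\alpha/(1-\zeta)+o(1)$, uniformly in $n_0$. Letting $\zeta\downarrow0$ gives the upper bound (3).

*Lower bound.* Use the inliers and detectors from (b). Fix $L\ge\ell$ and take $n_1=\lceil L/\kappa\rceil=o(n)$.

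Let $V_{k,l}$ count the test inliers that detector $k$ ranks above its $l$-th highest calibration point. Convergence of uniform order statistics and the binomial law of large numbers give
$$(\kappa V_{k,l})_{k\le K,\,l\le L}\Rightarrow(\alpha\Gamma_{k,l})_{k\le K,\,l\le L}.$$

After seeing the inliers, choose $(k,l)$ to maximize $V_{k,l}/l$ over $k\le K$ and $\ell\le l\le L$. Give $(\lceil l/\kappa\rceil-V_{k,l})_+$ outliers a $k$-th coordinate above $1$. Make all other outlier coordinates negative, keeping all values distinct.

The top set ending just before the $l$-th calibration point of detector $k$ then passes, with at least $\ell/\kappa$ discoveries. Larger passing sets of this detector add no outliers, and the other detectors can report only inliers. Whichever detector wins,
$$\mathrm{FDP}\ge\min\{1,\ V_{k,l}/\lceil l/\kappa\rceil\}.$$
Taking the limit and then letting $L\to\infty$ proves (3). Lemma 3 gives the formulas for $\ell=1$.

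(d) The upper bound follows from (c), because $KH_{K-1}/(K-1)=H_K+(H_K-1)/(K-1)$. For the lower bound, use the construction in (b) with $n_1=\lceil1/\kappa\rceil$. By (5),
$$\liminf\mathrm{FDR}\ge\mathbb E\frac{\alpha E^*}{1+\alpha E^*},\qquad E^*=\max_k\Gamma_{k,1}.$$
Divide by $\alpha$, let $\alpha\downarrow0$, and use $\mathbb EE^*=H_K$. $\square$

**Proof of Theorem 2.** Write $w_j=\mathbb I(j\in\widehat{\mathcal O})/(1\vee R)$. Let $\mathcal S_j$ record the unordered score vectors of $\mathcal D\cup\{Z_j\}$, together with those of the other test points. Then $\beta_j$ is $\mathcal S_j$-measurable.

For $j\in\mathcal O^c$, each of the $m+1$ pooled points is conditionally equally likely to occupy position $j$. Hence
$$\mathbb E(w_j\mid\mathcal S_j)=\frac\alpha n\beta_j\qquad(j\in\mathcal O^c).\tag{6}$$
For every $j$, Lemma 2 gives
$$\mathbb E(1-\beta_j)_+\le\delta.\tag{7}$$

(a) Given the data and $S$, the expected FDP of AutoMS⁺ is $|S\cap\mathcal O^c|/(1\vee R)$. By (6),
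$$\mathrm{FDR}^+=\frac\alpha n\sum_{j\in\mathcal O^c}\mathbb E(\beta_j\wedge1),\qquad \mathrm{FDR}=\frac\alpha n\sum_{j\in\mathcal O^c}\mathbb E\beta_j.\tag{8}$$
The inequalities follow from (7) and (8). If $\kappa$ is an integer, Lemma 2 gives $\beta_j\ge1$, and so $\mathrm{FDR}^+=\pi_0\alpha$.

(b) By (8), the average of $\mathbb E\beta_j$ over the test inliers is $\Lambda$.

Now let $j\in\mathcal O$. The term $i=0$ in (2) has expectation at most $\delta$, since $\kappa R\ge1$ whenever $R>0$. After an exchange with $i\ge1$, the $n_0+1$ test inliers are exchangeable, so they contribute equally to $\mathrm{FDR}^{(j)}$. Therefore
$$\mathbb E\beta_j\le\delta+\frac m\kappa\,\frac{\mathrm{FDR}^{(j)}}{n_0+1}\le\delta+\frac{\mathrm{FDR}^{(j)}}{\alpha(n_0+1)/n}.$$
Use $(\beta-1)_+=\beta-1+(1-\beta)_+$ together with (7). With $\Delta=\varepsilon+2\delta$, we obtain
$$\frac1{n_0}\sum_{j\in\mathcal O^c}\mathbb E(\beta_j-1)_+\le\Delta,\qquad \frac1{n_1}\sum_{j\in\mathcal O}\mathbb E(\beta_j-1)_+\le\Delta.\tag{9}$$

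Let step 1 delete $d_0$ inliers and $d_1$ outliers. We have $1-\theta_j\le(\beta_j-1)_+=\beta_j(1-\theta_j)$. Thus (6) and (9) give
$$\mathbb E\frac{d_1}{n_1}\le\Delta,\qquad \mathbb E\frac{d_0}{1\vee R}\le\alpha\Delta.$$
Let $T=|\widehat{\mathcal O}\cap\mathcal O|$, so that $T\le R\wedge n_1$. Given the data and $S$, the expected number of true discoveries lost is at most
$$d_1+T\,\frac{d_0+d_1}{1\vee R}\le2d_1+n_1\frac{d_0}{1\vee R}.\tag{10}$$
Divide by $n_1$ and take expectations to obtain (4).

(c) The FDP is at most $(1+\eta)\sum_{j\in\mathcal O^c}w_j\,\mathbb I(\beta_j\le1+\eta)$, so (6) gives the FDR bound.

Let $d_0,d_1$ again count deletions, and put $a=(1+\eta)/\eta$. On the event $\beta_j>1+\eta$ we have $1\le(\beta_j-1)/\eta$ and $\beta_j\le a(\beta_j-1)$. Hence
$$\mathbb E\frac{d_1}{n_1}\le\frac\Delta\eta,\qquad \mathbb E\frac{d_0}{1\vee R}\le a\alpha\Delta.$$
The output is suppressed only if $a(d_0+d_1)>R$. As in (10), the loss of TDR is at most $\Delta/\eta+a(\Delta/\eta+a\alpha\Delta)\le7\Delta/\eta^2$. $\square$

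**Proof of Theorem 3.** Both parts use one observation. Suppose that, given the data, every test point is an inlier with probability at least $f$. Then $\mathrm{FDR}\ge f\,\mathbb P(\text{any discovery})$, so a valid procedure satisfies
$$\mathrm{TDR}\le\mathbb P(\text{any discovery})\le\alpha/f.\tag{11}$$

(a) The sample space consists of the cube $\mathcal W=\{0,1\}^K$ and one further state $*$. Each point also carries an independent uniform variable for breaking ties. Detector $k$ ranks $\{x_k=1\}$ first, then $*$, then $\{x_k=0\}$. Set
$$w=\frac4{\alpha m}\le\frac12,\qquad v=\frac{\log K}{2m}\le\frac w2,\qquad \bar\pi=\frac{1-w}{1-v}\ge\frac12.$$
Define the following laws, each placing its remaining mass on $*$.

- $Q$ spreads mass $w$ uniformly over $\mathcal W$.
- $P_0$ spreads mass $v$ uniformly over $\mathcal W$.
- For $1\le k\le K$, $P_k$ spreads mass $v$ uniformly over $\{x_k=0\}$.

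For $0\le k\le K$, the measure $Q-\bar\pi P_k$ is nonnegative and supported on $\mathcal W$. There is therefore an instance $\mathbb P_k$ with inlier law $P_k$, inlier probability $\bar\pi$, and test law $Q$.

Under $\mathbb P_0$, apply (11) with $f=\bar\pi v/w$. The probability of any discovery is at most $16/\log K$.

Let $J=|\mathcal D\cap\mathcal W|$. The likelihood ratio of the observed data under $K^{-1}\sum_{k\ge1}\mathbb P_k$, relative to $\mathbb P_0$, is
$$\frac{2^J}{K}\sum_{k=1}^K\mathbb I(x_k=0\text{ for all }x\in\mathcal D\cap\mathcal W).$$
Given $J$, the indicators are independent Bernoulli$(2^{-J})$ under $\mathbb P_0$. The ratio has mean one and variance at most $\mathbb E2^J/K=(1+v)^m/K\le K^{-1/2}$. By the Cauchy–Schwarz inequality, for some $k\ge1$,
$$\mathbb P_k(\text{any discovery})\le\frac{16}{\log K}+K^{-1/4}\le\frac{18}{\log K}.$$

Under $\mathbb P_k$, the top set $A=\{x_k=1\}$ contains no inliers. As $n\to\infty$, $\kappa R(A)\to2(m+1)/m>1$ in probability, so $A$ passes with probability tending to one. It contains asymptotically half of the test points in $\mathcal W$, and hence at least half of the outliers.

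(b) Let the outlier probability be a small $\nu>0$. Let the inliers be uniform on $[0,1]$ and the outliers uniform on $[0,w]$, where
$$w=(1+\varepsilon_0)\alpha\{(1-\nu)w+\nu\}.$$
For small $\nu$ we have $w<1-\alpha$. Put $b=\lfloor mw\varepsilon_0/(1+\varepsilon_0)\rfloor$. Let $\mathcal G$ consist of the scores $-x-2\,\mathbb I(x\in B)$ with $|B|\le b$.

A top set containing a point of $B$ has at least $m-b$ calibration points and cannot pass. Let $C_t$ and $R_t$ count the calibration and test points in $[0,t]$. The best choice of $B$ demotes only calibration points. So AutoMS reports the test points in $[0,\hat t\,]$, where $\hat t$ is the largest test value $t$ with
$$1+(C_t-b)_+\le\kappa R_t.$$

After division by $m$, the two sides converge uniformly to $\{t-w\varepsilon_0/(1+\varepsilon_0)\}_+$ and $\alpha Q(t)$, where $Q$ is the test distribution function. On $[0,w]$ we have $\alpha Q(t)=t/(1+\varepsilon_0)$, and beyond $w$ its slope is less than one. The limiting inequality holds strictly on $(0,w)$ and fails on $(w,1]$. Hence $\hat t\to w$ in probability.

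It follows that $\mathrm{TDP}\to1$, $\kappa R\to\infty$, and $\mathrm{FDP}\to f=(1-\nu)(1+\varepsilon_0)\alpha$. One exchange changes none of these limits, so $\varepsilon\to\varepsilon_0$.

Every test point has posterior inlier probability at least $f$. By (11), every valid procedure has TDR at most $\{(1-\nu)(1+\varepsilon_0)\}^{-1}$. Taking $\nu$ small completes the proof. $\square$

**Proof of Proposition 1.** Both detectors make the same number $R\ge b$ of discoveries. So AutoMS is BH with detector 1, which gives its FDR and TDR.

Let $j$ be an outlier ranked high by detector 1. In the best-model rule, the count for detector 1 is $R$. For detector 2, the highest calibration point moves into the test set, and $Z_j$ becomes the lowest calibration point. Its count is then at least $R+1$. Thus $Z_j$ is tested with detector 2, under which it lies below all of $\mathcal D$ and is not reported. The other outliers are symmetric.

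For AutoMS⁺, an exchange between inliers leaves detector 1 the winner. Hence $\beta_j\le1$ for every test inlier, by the equality case of Lemma 2.

If $j$ is a reported outlier, detector 2 wins after every exchange with $i\ge1$. Indeed, for the same initial run of inliers it has more test points and no more calibration points. By Lemma 2 these terms contribute at most $1$ to $\beta_j$. The term $i=0$ contributes at most $1/(\kappa b)$. Thus $d_0=0$ and $\mathbb Ed_1\le1/\kappa$, and (10) gives the claim. $\square$

### E.2 Some Lemmas

**Lemma 1** (Geometric domination). *Under Assumptions 1–3, $\mathbb E(M_k-c)_+\le\rho p^c$ for every integer $c\ge0$.*

*Proof.* Condition on the outlier scores and the unordered inlier scores of detector $k$. List the $N=m+n_0$ inliers by decreasing score. Their labels, test or calibration, are uniformly arranged.

Let $V_i$ and $C_i$ count the two labels among the first $i$. Let $o_i$ count the outliers in the largest top set with exactly $i$ inliers. Let $\tau$ be the largest $i$ with $1+C_i\le\kappa(V_i+o_i)$, or zero if there is none. Then $M_k=V_\tau/(1+C_\tau)$, and
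$$\{\tau=i\}\in\mathcal F_i=\sigma(V_i,\dots,V_N).$$

Let $G$ be the number of test labels before the first calibration label. Given $\mathcal F_i$, the first $i$ labels are uniformly arranged, so
$$\mathbb E(G\wedge i\mid\mathcal F_i)=\frac{V_i}{1+C_i}.$$
Jensen's inequality on each event $\{\tau=i\}$ yields $\mathbb E(M_k-c)_+\le\mathbb E(G-c)_+$. The right side is zero for $c\ge n_0$. For $c<n_0$ it equals
$$\mathbb P(G\ge c)\,\frac{n_0-c}{m+1}=\rho\prod_{i=1}^c\frac{n_0-i}{m+1+n_0-i}\le\rho p^c.\qquad\square$$

**Lemma 2** (Lower bound on $\beta_j$). *Under Assumption 3, for every dataset, every $\mathcal G$ and every $j$, there is an integer $r^*\ge1\vee R$ such that*
$$\beta_j\ge\frac{\lfloor\kappa r^*\rfloor}{\kappa r^*}.$$
*Equality holds when $\mathcal G$ contains one detector.*

*Proof.* Put $\mathcal D_j=\mathcal D\cup\{Z_j\}$. For a top set $A$ of any detector, let
$$c(A)=|A\cap\mathcal D_j|,\qquad r(A)=1+|A\setminus\mathcal D_j|.$$
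Call $A$ *admissible* if $c(A)\le\kappa r(A)$. The empty set is admissible. Let $r^*$ be the largest value of $r$ over admissible sets. Among the sets attaining it, choose $A^*$ with the most points.

Suppose $x\in\mathcal D_j$ occupies test position $j$.

- If $x\in A$, then $A$ passes exactly when it is admissible, and it has $r(A)$ discoveries.
- If $x\notin A$ and $A$ passes, then $A$ is admissible and has $r(A)-1$ discoveries.

So AutoMS never makes more than $r^*$ discoveries, and it can make $r^*$ only by reporting $j$. In particular, $R\le r^*$. For each $x\in A^*\cap\mathcal D_j$, the set $A^*$ passes with $r^*$ discoveries. AutoMS then reports $j$ in a set of size $r^*$. Therefore $\beta_j\ge c(A^*)/(\kappa r^*)$.

Since $c(A^*)\le\kappa n<m+1$, the ranking that defines $A^*$ has a next point. By the choice of $A^*$, adding this point destroys admissibility. The point must therefore belong to $\mathcal D_j$, and $c(A^*)+1>\kappa r^*$. Hence $c(A^*)=\lfloor\kappa r^*\rfloor$.

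With one detector, $A^*$ contains every admissible set. Then $j$ is reported only when $x\in A^*$, which gives equality. $\square$

**Lemma 3** (The limiting constant). *Let $W_k=\sup_{l\ge1}\Gamma_{k,l}/l$. Then $\mathbb P(W_k>x)=q(x)$. Moreover, $\mathbb E\max_{k\le K}W_k$ equals $KH_{K-1}/(K-1)$ for $K\ge2$, and $\pi^2/6$ for $K=1$.*

*Proof.* The event $W_k\le x$ says that $[0,lx]$ contains at least $l$ arrivals for every $l$. Read the counts in successive intervals of length $x$ as the offspring numbers of a Poisson$(x)$ branching process, explored one individual at a time. The event is then survival, and the extinction probability is $q(x)$.

It follows that $W_k>1$ almost surely, that $q(W_k)$ is uniform on $(0,1)$, and that
$$W_k=\frac{-\log q(W_k)}{1-q(W_k)}.$$
The minimum of $K$ independent uniforms has density $K(1-u)^{K-1}$. Hence
$$\mathbb E\max_kW_k=K\int_0^1(-\log u)(1-u)^{K-2}\,du.$$
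For $K=1$ the integral is $\sum_{i\ge1}i^{-2}$. For $K\ge2$, it is $1/(K-1)$ times the expected maximum of $K-1$ standard exponentials, and that expectation is $H_{K-1}$. $\square$

## References

[1] Y. Zhang, H. Jiang, H. Ren, C. Zou, and D. Dou. AutoMS: Automatic model selection for novelty detection with error rate control, with supplementary material. *NeurIPS*, 2022.

[2] A. Weinstein, R. F. Barber, and E. J. Candès. A power and prediction analysis for knockoffs with Lasso statistics. arXiv:1712.06465, 2017.

[3] D. Mary and E. Roquain. Semi-supervised multiple testing. *Electronic Journal of Statistics*, 2022.

[4] S. Bates, E. J. Candès, L. Lei, Y. Romano, and M. Sesia. Testing for outliers with conformal p-values. *Annals of Statistics*, 2023.

[5] A. Marandon, L. Lei, D. Mary, and E. Roquain. Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*, 2024.

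[6] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 2015.

[7] Z. Liang, M. Sesia, and W. Sun. Integrative conformal p-values for out-of-distribution testing with labelled outliers. *Journal of the Royal Statistical Society B*, 2024.

[8] T. Bai and Y. Jin. Optimized conformal selection: Powerful selective inference after data-dependent score construction. arXiv:2411.17983.

[9] J. Lee, I. Popov, and Z. Ren. Full conformal novelty detection. arXiv:2501.02703, version of October 2026.

[10] Y. Huo, X. Wu, C. Zou, and H. Ren. Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085, 2025.

[11] E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics*, 2020.

[12] Z. Song, Y. Jin, and E. J. Candès. Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726, 2026.

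[13] W. J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

[14] W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 2022.

[15] J. Lee and Z. Ren. Boosting e-BH via conditional calibration. arXiv:2404.17562, 2024.

[16] Y. Luo, W. Fithian, and L. Lei. Estimating the FDR of variable selection. arXiv:2408.07231, 2024.

[17] Y. Jin and E. J. Candès. Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291, 2023.

[18] S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 2006.

[19] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.
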